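# Supporting Sets and Supermodular Colorings

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Frank and Tardos characterized when a bipartite graph has a subgraph, with degree bounds on one side, whose neighborhoods dominate an intersecting supermodular function in matroid rank. They asked for a common generalization of this result and Schrijver's supermodular coloring theorem. We give one. Suppose that the graph and the matroid are $k$-thick, a condition that is void for $k=1$ and holds in Schrijver's setting. Then the subgraph can also be made to dominate, in cardinality, a second such function that exceeds neither $k$ nor the degree bounds. For the free matroid and connected noncomplete graphs, thickness is also necessary if nodes may be duplicated. In addition, we handle up to $q$ functions when the neighborhoods are subspaces over $GF(q)$.

## 1. INTRODUCTION

A. Frank and É. Tardos [8] unified theorems of Rado [16] and Lovász [14] in a result on an arbitrary bipartite graph, an arbitrary matroid, and one supermodular function. A. Schrijver [17] handled two supermodular functions, but only for a complete bipartite graph and the free matroid. Section 3 of [8] ends by asking whether the two theorems have a common generalization. Our purpose is to prove such a theorem, with a necessary and sufficient condition, and to examine its limits.

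For the free matroid we determine exactly the connected graphs for which the result holds under duplication of nodes. We also obtain a version with costs of a restricted form, a theorem on more than two functions, and applications to placing data in networks.

The results of [8] have been extended in other directions. Frank [7] and Bérczi, Király, and Kobayashi [2] worked with bi-sets. Bérczi and Frank [1] prescribed the degrees on both sides when every edge is available. On Schrijver's side, Iwata and Yokoi [12] proved a list version extending Galvin's theorem [9], and Yokoi [18] shortened the lists in the manner of [3]. In these list theorems each list must be long enough for the relevant values of both functions. Here one function may be much larger than any list and is subject only to a Hall-type condition.

In what follows $G=(A,B;E)$ is a simple bipartite graph with no isolated node in $A$, and $M$ is a matroid on $B$ with rank function $r$ and closure operator $\mathrm{cl}$. For $F\subseteq E$ and $X\subseteq A$, let $\Gamma_F(X)$ be the set of neighbors of $X$ along $F$, and let $d_F(X)$ be the number of edges of $F$ meeting $X$. Put $\Gamma=\Gamma_E$. Degree bounds are given by $g:A\to Z_+$, and $g(X)=\sum_{v\in X}g(v)$. We call $F$ *$g$-bounded* if $d_F(v)\le g(v)$ for all $v\in A$.

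A function $p:2^A\to Z\cup\{-\infty\}$ is *intersecting supermodular* if $p(X)+p(Y)\le p(X\cap Y)+p(X\cup Y)$ whenever $X\cap Y\ne\varnothing$. Subtracting a finite, integer-valued submodular function preserves this property. We say that $F$ *supports* $p$ if $r(\Gamma_F(X))\ge p(X)$ for all $X\subseteq A$, and that $F$ *covers* $p$ if $|\Gamma_F(X)|\ge p(X)$ for all $X\subseteq A$.

THEOREM 1.1 (A. Frank and É. Tardos [8]). *An intersecting supermodular function $p$ is supported by some $g$-bounded set if and only if*

$$p(Y)\le r(\Gamma(X))+g(Y-X)\qquad\text{for all } X\subseteq Y\subseteq A. \tag{1.1}$$

(Our conventions lose nothing here. An isolated node can be joined to a new loop of $M$, and $g(v)=|B|$ serves for $g(v)=\infty$.)

THEOREM 1.2 (A. Schrijver [17] for equal lists; S. Iwata and Y. Yokoi [12]). *Let $m\ge1$, and let $q_1,q_2$ be intersecting supermodular functions on a finite set $S$ with $q_i(X)\le\min(m,|X|)$ for all $X$. If every $s\in S$ has a list of at least $m$ colors, then colors $\varphi(s)$ can be chosen from the lists so that $|\varphi(X)|\ge q_i(X)$ for all $X\subseteq S$ and $i=1,2$.*

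A generalization must restrict the graph in some way. With two functions and an arbitrary $G$, the problem includes list edge coloring of bipartite graphs, which is NP-complete already for $|B|=3$ [6].

Let $\mathscr Z$ consist of the neighborhoods $\Gamma(w)$, $w\in A$, and the closures of the circuits of $M$. For an integer $k\ge1$, call $(G,M)$ *$k$-thick* if

$$\Gamma(v)-Z\ \text{ is empty or has at least $k$ elements} \tag{1.2}$$

for every $v\in A$ and every union $Z$ of members of $\mathscr Z$, including $Z=\varnothing$. For the free matroid this says that adding a node to a subset of $A$ brings either no new neighbor or at least $k$. It holds, for example, if each of the distinct neighborhoods has $k$ elements of its own, however they overlap otherwise. Here is our main result.

THEOREM 1.3. *Let $(G,M)$ be $k$-thick, and let $p_1,p_2$ be intersecting supermodular functions on $A$ with $p_2\le k$. Some $g$-bounded set $F\subseteq E$ supports $p_1$ and covers $p_2$ if and only if $p_1$ satisfies* (1.1) *and*

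$$p_2(X)\le g(X)\qquad\text{for all } X\subseteq A. \tag{1.3}$$

If $M$ has no circuit of at most $k$ elements, such an $F$ supports both functions.

Every pair $(G,M)$ is 1-thick, so the choice $k=1$, $p_2\equiv-\infty$ gives Theorem 1.1.

If $G$ is complete, $|B|=k$, and $M$ is free, then $(G,M)$ is $k$-thick. For $g\equiv1$ the conditions on the two functions become $p_i(X)\le\min(k,|X|)$, and we get Schrijver's theorem.

The conditions are necessary, since a suitable $F$ gives $p_1(Y)\le r(\Gamma_F(X))+|\Gamma_F(Y-X)|\le r(\Gamma(X))+g(Y-X)$ and $p_2(X)\le d_F(X)\le g(X)$. Sufficiency is proved in Section 2, in a form that contains all of Theorem 1.2, though not the refinement in [18].

The proof does not rely on Theorem 1.1. It does use Theorem 1.2, in the following form.

$(*)$ *Let $S\subseteq A$ and $m\ge1$, and let $q_1,q_2$ be intersecting supermodular on $A$ with $q_i(X)\le\min(m,|X\cap S|)$ for all $X$. From lists of size at least $m$ on $S$ one can choose $\varphi$ so that $|\varphi(X\cap S)|\ge q_i(X)$ for all $X\subseteq A$ and $i=1,2$.*

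To obtain $(*)$, apply Theorem 1.2 to the functions $W\mapsto\max\{q_i(X):X\cap S=W\}$, which are intersecting supermodular on $S$.

## 2. THE MODEL

For $c\in B$, let $\tau(c)$ be the family of members of $\mathscr Z$ containing $c$. Elements with the same $\tau$ form a *class*, so every neighborhood is a union of classes. A class is *large* if it has at least $k$ elements. The elements of the other classes are called *small*. Comparing elements by $\tau$ adapts the notions of clones and relative freedom from matroid theory (see [10]).

THEOREM 2.1. *Suppose that the hypotheses and both conditions of Theorem 1.3 hold. For every $v\in A$ and every large class $U\subseteq\Gamma(v)$, let a set $U_v\subseteq U$ with $|U_v|\ge\max(k,r(U))$ be given. Then some $g$-bounded $F$ supports $p_1$, covers $p_2$, and satisfies $\Gamma_F(v)\cap U\subseteq U_v$ for all these pairs $v,U$.*

Taking $U_v=U$ gives Theorem 1.3. If $G$ is complete and $M$ is uniform of rank $k$, then $B$ is a single class, and $g\equiv1$ gives Theorem 1.2.

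We shall work with *list assignments* $L:A\to2^B$. Extend $L$ to $A\cup B$ by putting $L(c)=\{c\}$ for $c\in B$, and let $L(X)$ denote the union of the lists on $X$. A *representation* of $Y\subseteq A\cup B$ is an injective map $\varphi$, defined on a subset of $Y$, such that $\varphi(y)\in L(y)$ and the image is independent in $M$. Let $r_L(Y)$ be the largest size of a representation of $Y$. By the theorems of Rado [16] and Perfect [15], $r_L$ is a matroid rank function on $A\cup B$, and

$$r_L(Y)=\min_{X\subseteq Y}\big[r(L(X))+|Y-X|\big]. \tag{2.1}$$

This matroid agrees with $M$ on $B$, and in it each $v\in A$ is spanned by $L(v)$. We write $s_L$ for the corresponding function when $M$ is replaced by the free matroid. Inequalities such as $r_L\ge p$ refer to subsets of $A$.

To *fix $v$ at $c$* means to replace $L(v)$ by $\{c\}$. If $L'$ arises by fixing each $v\in S$ at some $\varphi(v)\in B$, the definition gives

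$$r_{L'}(X)=r_L\big((X-S)\cup\varphi(X\cap S)\big)\qquad(X\subseteq A). \tag{2.2}$$

Degree bounds are turned into lists by *splitting*. A node $v$ with $g(v)>0$ is replaced by $g(v)$ copies with list $\Gamma(v)$. A node with $g(v)=0$ is replaced by one copy with the empty list. Let $Y'$ be the set of all copies of the nodes of $Y$. Put $p'(Y')=p(Y)$, and let $p'$ be $-\infty$ on all other sets. If $p$ is intersecting supermodular, so is $p'$.

Moreover, (1.1) implies $r_L\ge p'$. Indeed, for $W\subseteq Y'$ let $X$ be the set of nodes with $g(v)>0$ that have a copy in $W$. Then $L(W)=\Gamma(X)$ and $|Y'-W|\ge g(Y-X)$, so (2.1) applies. If the lists can be shrunk to at most one element each while keeping $r_L\ge p'$, they define a $g$-bounded set supporting $p$.

The first tool for shrinking lists is an uncrossing argument of the kind used in [14].

LEMMA 2.2. *Let $p$ be intersecting supermodular, let $r_L\ge p$, and let $v\in A$. Let $H$ be the set of those $c\in L(v)$ for which fixing $v$ at $c$ destroys the inequality $r_L\ge p$. If $H\neq\varnothing$, then $r(H)<r(L(v))$ and $r(H)<\max p$.*

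*Proof.* On the sets containing $v$, the function $p(X)-r_L(X-v)$ is supermodular and at most 1. Call such a set critical if the value is 1. A union of critical sets is critical.

For $c\in H$, (2.2) gives a set $X\ni v$ with $r_L(X-v+c)<p(X)$. This $X$ is critical, and $X-v$ spans $c$. Hence, if $Y$ is the largest critical set, $Y-v$ spans $H$, and $r(H)\le r_L(Y-v)=p(Y)-1$. Since $r_L(Y)\ge p(Y)$, the set $Y-v$ does not span $v$, so it does not span $L(v)$. Therefore $H$ does not span $L(v)$. ∎

*Proof of Theorem 2.1.* We begin with two properties of $\tau$.

CLAIM 1. (i) *If $\tau(a)\subseteq\tau(c)$, $T\subseteq B$, and $a\in\mathrm{cl}(T)-T$, then $c\in\mathrm{cl}(T)$.*

(ii) *If $c\in\Gamma(v)$, then $\Gamma(v)$ includes a large class whose elements $a$ satisfy $\tau(a)\subseteq\tau(c)$.*

*Proof.* For (i), take a circuit $C$ with $a\in C\subseteq T+a$. Then $\mathrm{cl}(C)\in\tau(a)$, so $c\in\mathrm{cl}(C)\subseteq\mathrm{cl}(T)$.

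For (ii), choose $a\in\Gamma(v)$ with $\tau(a)\subseteq\tau(c)$ and $\tau(a)$ minimal. Let $Z$ be the union of the members of $\mathscr Z$ avoiding $a$. Then $\Gamma(v)-Z=\{b\in\Gamma(v):\tau(b)\subseteq\tau(a)\}$, which is the class of $a$. It is large by (1.2). ∎

Split the nodes, keeping the names $A,p_1,p_2$. Copies inherit $\Gamma(v)$ and $U_v$. Call a list assignment *good* if $r_L\ge p_1$ and $s_L\ge p_2$. All neighborhoods have at least $k$ elements, so (1.3) and $p_2\le k$ give (1.1) for the original $p_2$ and the free matroid. Thus the initial assignment is good. We shrink it in three steps.

Throughout the first two steps there will be a set $O$ of *open* nodes with lists of size at least $k$, and all other lists will have size at most 1. Put

$$h(X)=|L(X-O)|+|X\cap O|.$$

Clearly $s_L\le h$. Choosing representatives greedily, with the open nodes last, shows that $s_L\ge\min(k,h)$. Since $p_2\le k$,

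$$s_L\ge p_2\quad\text{if and only if}\quad h\ge p_2. \tag{2.3}$$

*Step 1: Assigning the small elements.* We treat the small elements one at a time. If $D$ is the set of those already treated, we maintain a good assignment in which $L(v)=\Gamma(v)-D$ for $v\in O$, while every other list is a subset of $D$ of size at most 1. By Claim 1(ii), each open list includes a large class. Initially $D=\varnothing$, and $O$ is the set of nodes with nonempty lists.

Let $c\notin D$ be small. Delete $c$ from the lists of all nodes of $A$, call the result $L_0$, and put $r_0=r_{L_0}$. If a representation uses $c$, we can transfer that value to the element $c$ itself. Hence

$$p_1(X)\le r_L(X)\le r_0(X+c)\le r_0(X)+1\qquad(X\subseteq A). \tag{2.4}$$

Call $X$ *deficient* if $p_1(X)=r_0(X)+1$. Deficient sets are nonempty. Since $p_1-r_0$ is intersecting supermodular and at most 1, two deficient sets that meet have a deficient intersection. So the minimal deficient sets $X_1,\dots,X_n$ are disjoint (possibly $n=0$). Define

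$$C_j=\{v\in X_j:\ c\in L(v),\ r_0(X_j-v+c)=r_0(X_j)+1\}.$$

Note that $C_j\subseteq O$.

CLAIM 2. *$|C_j|\ge k$ for every $j$.*

*Proof.* Take a maximum representation $\varphi$ of $X_j$ with respect to $L$, and let $I$ be its image. By (2.4), $|I|=r_0(X_j)+1$, so $\varphi(v)=c$ for some $v$. Any node that receives $c$ in a maximum representation belongs to $C_j$.

Let $U\subseteq\Gamma(v)$ be the class given by Claim 1(ii), and let $a\in U$. Then $a\in L_0(v)$. Suppose that $a\notin I$. The set $I-c+a$ is dependent, since otherwise $r_0(X_j)\ge|I|$. Thus $a\in\mathrm{cl}(I-c)$, and Claim 1(i) gives $c\in\mathrm{cl}(I-c)$. This contradicts the independence of $I$.

Consequently $a=\varphi(w)$ for some $w\in X_j$, and $w$ is open because $a\notin D$. From $\Gamma(w)\in\tau(a)\subseteq\tau(c)$ we get $c\in L(w)$. Interchanging $\varphi(v)$ and $\varphi(w)$ shows that $w\in C_j$. Distinct elements $a\in U$ give distinct nodes $w$. ∎

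Choose a node $v_j\in C_j$ for each $j$, and put $K=\{v_1,\dots,v_n\}$. Let $L'$ arise from $L_0$ by fixing all nodes of $K$ at $c$. The new set of open nodes is $O-K$.

CLAIM 3. *For every choice of the nodes $v_j$ we have $r_{L'}\ge p_1$.*

*Proof.* By (2.2), $r_{L'}(X)$ equals $r_0((X-K)+c)$ if $X$ meets $K$, and $r_0(X)$ otherwise. By the definition of $C_j$, in the matroid of $r_0$ the set $X_j-v_j$ spans $v_j$ but does not span $c$.

The function $q=p_1-r_{L'}$ is intersecting supermodular, and $q(X_j)=0$. If $v_j\in W\subsetneq X_j$, then $W$ is not deficient, so

$$r_{L'}(W)=r_0(W-v_j)+1\ge r_0(W)\ge p_1(W).$$

Thus $q(W)\le0$ whenever $v_j\in W\subseteq X_j$.

Suppose that $q(Y)>0$ for some $Y$, and take $Y$ maximal. Then $Y$ meets $K$, since otherwise $Y$ would be deficient and would include some $X_j$, and with it $v_j$. For each $v_j\in Y$,

$$q(Y\cup X_j)+q(Y\cap X_j)\ge q(Y)+q(X_j)>0.$$

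Hence $q(Y\cup X_j)>0$, and $X_j\subseteq Y$ by maximality. It follows that $Y-K$ spans $Y$ in the matroid of $r_0$. Now (2.4) gives $r_{L'}(Y)=r_0(Y+c)\ge p_1(Y)$, a contradiction. ∎

CLAIM 4. *For some choice of the nodes $v_j$ we have $s_{L'}\ge p_2$.*

*Proof.* Let $q_1$ be $k$ on the disjoint sets $C_j$ and $-\infty$ elsewhere, and let $q_2(X)=p_2(X)-|L(X-O)|$. Both functions are intersecting supermodular. By Claim 2 and (2.3), both are at most $\min(k,|X\cap O|)$. So $(*)$ gives a map $\psi:O\to\{1,\dots,k\}$ with $|\psi(X\cap O)|\ge q_i(X)$ for $i=1,2$.

All $k$ colors occur in each $C_j$. Choose $v_j\in C_j$ with $\psi(v_j)=1$. Since $\psi$ is constant on $K$, the new value of $h(X)$ is

$$|L(X-O)|+|(X\cap O)-K|+\min(1,|X\cap K|)\ \ge\ |L(X-O)|+|\psi(X\cap O)|\ \ge\ p_2(X).$$

The claim follows from (2.3). ∎

With this choice $L'$ is good and has the required form for $D+c$. We repeat the procedure until all small elements have been treated.

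*Step 2: Choosing a class for each open node.* Every open list is now a union of large classes. Applying Lemma 2.2 to $p_1$, one node after another, we find an element $f(v)$ in each nonempty list such that fixing all these nodes preserves $r_L\ge p_1$.

Instead of fixing an open node $v$, we replace its list by the whole class of $f(v)$. Then $r_L\ge p_1$ still holds. The function $h$ is unchanged, and the open lists still have at least $k$ elements. By (2.3) the assignment is good.

*Step 3: Choosing within the classes.* We treat the large classes one at a time. Let $U$ be the next one, and let $S$ be the set of nodes of $A$ with list $U$. The lists of the nodes in $A-S$ are disjoint from $U$.

CLAIM 5. *For $W\subseteq A-S$ and $T\subseteq U$,*

$$r_L(W\cup T)\ge\min\big(r_L(W)+|T|,\ r_L(W\cup U)\big),$$

*and the same holds for $s_L$.*

*Proof.* In (2.1), moving an element of $T$ into $X$ does not increase the expression to be minimized. So there is an $X\subseteq W$ with $r_L(W\cup T)=r(R\cup T)+|W-X|$, where $R=L(X)$ is disjoint from $U$.

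If $r(R\cup T)=r(R)+|T|$, this value is at least $r_L(W)+|T|$. For the free matroid this is the only case. Otherwise some $a\in T$ is spanned by $(R\cup T)-a$, and Claim 1(i) gives $U\subseteq\mathrm{cl}(R\cup T)$. The value is then $r(R\cup U)+|W-X|\ge r_L(W\cup U)$. ∎

Put $q_1(X)=p_1(X)-r_L(X-S)$ and $q_2(X)=p_2(X)-s_L(X-S)$. These functions are intersecting supermodular. Since $L$ is good,

$$q_1(X)\le r_L(X\cap S)\le\min(r(U),|X\cap S|),\qquad q_2(X)\le\min(k,|X\cap S|).$$

Apply $(*)$ with $m=\max(k,r(U))$ and the lists $U_v$, and fix each $v\in S$ at the resulting $\varphi(v)$. By (2.2) and Claim 5, the new rank of $X$ is at least the smaller of

$$r_L(X-S)+|\varphi(X\cap S)|\qquad\text{and}\qquad r_L((X-S)\cup U).$$

The first number is at least $p_1(X)$ by the choice of $\varphi$. The second is at least $r_L(X)\ge p_1(X)$, because $U$ spans $S$. The same argument applies to $s_L$ and $p_2$, so the assignment remains good.

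After the last class, every list has at most one element. These lists define the required $F$. ∎

## 3. APPLICATIONS TO BIPARTITE GRAPHS

For the free matroid, the setting of Lovász's theorem, thickness is the right hypothesis. A *multiple* of $G$ is a bipartite graph $(A',B;E')$ in which each node of $A'$ has the neighborhood of some node of $A$.

THEOREM 3.1. *Let $G$ be connected with at least one edge, let $M$ be free, and let $k\ge1$. The following are equivalent.*

(a) *In every multiple of $G$, for every $g$ and all intersecting supermodular $p_1,p_2$ with $p_2\le k$: if each $p_i$ is covered by a $g$-bounded set, then one $g$-bounded set covers both.*

(b) *$G$ is complete or $(G,M)$ is $k$-thick.*

*Proof.* Thickness passes to multiples. A multiple of a complete graph is $|B|$-thick, and a function that can be covered is at most $|B|$. So (b) implies (a) by Theorem 1.3.

Suppose that (b) fails. We construct a multiple with a family of disjoint *rows* and a family of disjoint *columns*, each column having at most $k$ nodes. Let $g\equiv1$. Let $p_1(X)=|X|$ on rows and $p_2(X)=|X|$ on columns, with $-\infty$ elsewhere.

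*Case 1: Some set $D=\Gamma(v)-\Gamma(X)$ satisfies $0<|D|<k$ and $D\ne\Gamma(v)$.* Take $|D|+1$ rows. Each consists of a copy of $v$ and, for every $c\in\Gamma(X)$, a copy of a node of $X$ adjacent to $c$. The copies of $v$ form the only column. Each function can be covered, since $D\neq\varnothing$ and $|\Gamma(v)|\ge|D|+1$. But a $g$-bounded cover of $p_1$ sends all $|D|+1$ copies of $v$ into $D$, so it does not cover $p_2$.

*Case 2: There is no such set.* Since (1.2) fails, some $v$ has $|\Gamma(v)|<k$. Every neighborhood meeting $\Gamma(v)$ includes it, for otherwise Case 1 would apply. As $G$ is connected and not complete, some $w$ has $\Gamma(w)\supsetneq\Gamma(v)$.

Take one row of $|\Gamma(w)|$ copies of $w$. Let each of them form a column with $|\Gamma(v)|$ new copies of $v$. Again each function can be covered. A $g$-bounded cover of $p_1$ sends some copy of $w$ into $\Gamma(v)$, and the column of that copy then has too few neighbors. ∎

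The last step of the proof in Section 2 also gives a result with costs.

THEOREM 3.2. *Suppose that every neighborhood is a union of large classes, and that the cost of an edge $vu$ depends only on $v\in A$ and the class of $u$. Let $p_1,p_2$ be intersecting supermodular with $p_2(X)\le\min(k,g(X))$ for all $X$. If $F_1$ supports $p_1$ and $d_{F_1}(v)=g(v)$ for all $v\in A$, then some $F$ with the same cost and the same degrees in $A$ supports $p_1$ and covers $p_2$.*

*Proof.* Split the nodes, associating the copies of $v$ with the edges of $F_1$ at $v$. Give the copy belonging to $vu$ the class of $u$ as its list. This assignment is good, by the choice of $F_1$ and (2.3). Step 3, with $U_v=U$, produces a set that supports $p_1$ and covers $p_2$. It has at most as many edges from each node to each class as $F_1$ has. Add edges until these numbers are equal. ∎

Under these assumptions, therefore, the second function does not raise the minimum cost.

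REMARK 1. The circuits cannot be left out of $\mathscr Z$. Let $B\subset\mathbb Q^4$ be the union of

$$P=\{e_1,e_2\},\quad Q=\{e_3,e_4\},\quad R=\{e_1+e_3,\,e_2+e_4\},\quad R'=\{e_1+e_4,\,e_2-e_3\}.$$

Any two of these pairs together form a basis. One row has four nodes with neighborhoods $P,Q,R,R$, the first two being $x,y$. A second row has four nodes with neighborhoods $P,Q,R',R'$, the first two being $x',y'$. Let $g\equiv1$, let $p_1=4$ on the rows, and let $p_2=2$ on $\{x,x'\}$ and $\{y,y'\}$, with $-\infty$ elsewhere.

Conditions (1.1) and (1.3) hold, and so does (1.2) with $k=2$ for unions of neighborhoods. However, $p_1$ forces $(x,y)$ to receive $(e_1,e_4)$ or $(e_2,e_3)$, and it forces $(x',y')$ to receive $(e_1,e_3)$ or $(e_2,e_4)$. Each combination violates $p_2$. A related obstruction is the failure of Kahn's basis conjecture [19], which concerns the case where all neighborhoods are bases.

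REMARK 2. Replacing $Z$ by $\mathrm{cl}(Z)$ in (1.2) gives a weaker hypothesis, by Claim 1. We do not know whether Theorem 1.3 remains true under it.

## 4. SUPPORTING SEVERAL FUNCTIONS

Under a different assumption on the neighborhoods, Theorem 1.1 extends to any number of functions, all measured by rank. Let $k_1,\dots,k_t$ be positive integers. Say that $\Gamma(v)$ *splits* if it is the union of sets $H_1,\dots,H_t$ such that each nonempty $H_i$ satisfies $r(H_i)<\min(k_i,r(\Gamma(v)))$. For $t=1$ no neighborhood splits.

THEOREM 4.1. *Suppose that no neighborhood splits, and let $p_1,\dots,p_t$ be intersecting supermodular with $p_i\le k_i$. One $g$-bounded set supports all the $p_i$ if and only if each of them satisfies* (1.1).

*Proof.* Only sufficiency needs proof. Replace the degree bounds by lists as in Section 2, so that $r_L\ge p_i'$ for every $i$. Take a copy of $v$ that has a nonempty list and has not yet been fixed. Let $H_i$ be the set that Lemma 2.2 associates with it and with $p_i'$. Since $\Gamma(v)$ does not split, it has an element outside all the $H_i$. Fixing the copy at this element preserves all $t$ inequalities. Repeat until every list has at most one element. ∎

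No splitting neighborhood can be allowed in general. Suppose that $\Gamma(v)$ splits. For each nonempty $H_i$, take a basis of $H_i$ and attach a new node of degree one to each of its elements. Let $X_i$ consist of these nodes and $v$. Put $p_i(X_i)=r(H_i)+1$, with $-\infty$ for all other values, and let $g\equiv1$. Each function can be supported, but supporting $p_i$ requires $v$ to receive an element outside $H_i$. So they cannot all be supported together.

COROLLARY 4.2. *Let $B=GF(q)^n$ with its linear matroid, and let every $\Gamma(v)$ be a subspace. If each of $t\le q$ intersecting supermodular functions satisfies* (1.1), *then one $g$-bounded set supports them all.*

*Proof.* In a space of dimension $d\ge1$, any $q$ proper subspaces together contain at most $q(q^{d-1}-1)+1<q^d$ vectors. The zero subspace does not split either. Hence Theorem 4.1 applies with arbitrarily large $k_i$. ∎

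The idea of choosing one vector at a time outside a few subspaces comes from network coding [13, 11]. There the field size is compared with the number of receivers. Here a whole intersecting supermodular function counts only once.

## 5. APPLICATIONS TO DIGRAPHS

Regard $B$ as a set of data items and $\Gamma(v)$ as the items that node $v$ may store. A set $F\subseteq E$ is then a *placement*. Let $D$ be a digraph on $A$, and let $\rho(X)$ be the number of its arcs entering $X$. A node $x$ *can receive* $I\subseteq B$ if there are arc-disjoint paths $P_c$ ($c\in I$), possibly of length zero, such that $P_c$ leads from a node storing $c$ to $x$.

The sets that $x$ can receive are the independent sets of a gammoid. By Menger's theorem, the rank of $T\subseteq B$ in it is $\min_{X\ni x}[\rho(X)+|T\cap\Gamma_F(X)|]$. By the matroid intersection theorem [5], the largest $M$-independent set that $x$ can receive therefore has size

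$$\min_{X\ni x}\big[\rho(X)+r(\Gamma_F(X))\big]. \tag{5.1}$$

This is the cut function familiar from matroid-based packings of arborescences [4]. We seek one placement that serves several digraphs $D_i$ on $A$, with in-degree functions $\rho_i$.

THEOREM 5.1. *Let $(G,M)$ be $k$-thick. There is a $g$-bounded placement under which every node can receive a basis of $M$ in $D_1$ and $k$ distinct items in $D_2$ if and only if*

$$\rho_1(Y)+r(\Gamma(X))+g(Y-X)\ge r(B)\qquad\text{and}\qquad\rho_2(Y)+g(Y)\ge k$$

*whenever $X\subseteq Y\subseteq A$ and $Y\neq\varnothing$.*

*Proof.* For nonempty $Y$ put $p_1(Y)=r(B)-\rho_1(Y)$ and $p_2(Y)=k-\rho_2(Y)$, and put $p_i(\varnothing)=0$. Both functions are intersecting supermodular, and $p_2\le k$. By (5.1), applied to $M$ and to the free matroid, a placement has the required property exactly when it supports $p_1$ and covers $p_2$. Now use Theorem 1.3. ∎

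Applying Corollary 4.2 in the same way to the functions $n-\rho_i$ gives our last result. The field size in it does not depend on the number of nodes.

COROLLARY 5.2. *Let $B=GF(q)^n$ with its linear matroid, let every $\Gamma(v)$ be a subspace, and let at most $q$ digraphs on $A$ be given. Suppose that each digraph admits a $g$-bounded placement under which every node can receive a basis. Then a single $g$-bounded placement has this property in all of them.*

## REFERENCES

1 K. Bérczi and A. Frank, Supermodularity in unweighted graph optimization I, II, *Math. Oper. Res.* 43:726–753, 754–762 (2018).

2 K. Bérczi, T. Király, and Y. Kobayashi, Covering intersecting bi-set families under matroid constraints, *SIAM J. Discrete Math.* 30:1758–1774 (2016).

3 O. V. Borodin, A. V. Kostochka, and D. R. Woodall, List edge and list total colourings of multigraphs, *J. Combin. Theory Ser. B* 71:184–204 (1997).

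4 O. Durand de Gevigney, V.-H. Nguyen, and Z. Szigeti, Matroid-based packing of arborescences, *SIAM J. Discrete Math.* 27:567–574 (2013).

5 J. Edmonds, Matroid intersection, *Ann. Discrete Math.* 4:39–49 (1979).

6 S. Even, A. Itai, and A. Shamir, On the complexity of timetable and multicommodity flow problems, *SIAM J. Comput.* 5:691–703 (1976).

7 A. Frank, Rooted $k$-connections in digraphs, *Discrete Appl. Math.* 157:1242–1254 (2009).

8 A. Frank and É. Tardos, An application of submodular flows, *Linear Algebra Appl.* 114/115:329–348 (1989).

9 F. Galvin, The list chromatic index of a bipartite multigraph, *J. Combin. Theory Ser. B* 63:153–158 (1995).

10 J. Geelen, J. Oxley, D. Vertigan, and G. Whittle, Totally free expansions of matroids, *J. Combin. Theory Ser. B* 84:130–179 (2002).

11 N. J. A. Harvey, D. R. Karger, and K. Murota, Deterministic network coding by matrix completion, in *Proc. 16th ACM-SIAM Symposium on Discrete Algorithms*, 2005, pp. 489–498.

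12 S. Iwata and Y. Yokoi, List supermodular coloring, *Combinatorica* 38:1437–1456 (2018).

13 S. Jaggi, P. Sanders, P. A. Chou, M. Effros, S. Egner, K. Jain, and L. Tolhuizen, Polynomial time algorithms for multicast network code construction, *IEEE Trans. Inform. Theory* 51:1973–1982 (2005).

14 L. Lovász, A generalization of König's theorem, *Acta Math. Acad. Sci. Hungar.* 21:443–446 (1970).

15 H. Perfect, Independence spaces and combinatorial problems, *Proc. London Math. Soc.* (3) 19:17–30 (1969).

16 R. Rado, A theorem on independence relations, *Quart. J. Math. Oxford* 13:83–89 (1942).

17 A. Schrijver, Supermodular colourings, in *Matroid Theory* (L. Lovász and A. Recski, Eds.), Colloq. Math. Soc. János Bolyai 40, North-Holland, 1985, pp. 327–343.

18 Y. Yokoi, List supermodular coloring with shorter lists, *Combinatorica* 39:459–475 (2019).

19 A counterexample to Kahn's conjecture on matroid bases, preprint, arXiv:2612.37886, 2026.
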